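# The value of a layer in multiplex networks with shared structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the MultiNeSS model for multiplex networks, the expectation of each layer is the sum of a common low-rank matrix and an individual one. Existing theory gives error rates for the common matrix when the individual structure is far above the noise. We ask how much of the information in a layer is lost because its individual structure is unknown, and answer exactly for Gaussian edges and individual structure in general position. Each layer has a weight matrix $K_k$, determined by a Riccati equation. With $n$ nodes and edge variance $\sigma^2$, the local minimax risk for the common matrix is asymptotic to $2n\sigma^2\operatorname{tr}(\sum_kK_k)^{-1}$. For the strengths of the common dimensions, given their span, the information is $\sum_kK_k\otimes K_k/(2\sigma^2)$. The results allow polynomially many layers, and individual eigenvalues as small as any fixed multiple of the spectral detection threshold. At that scale the Cramér–Rao bound is not attainable, and below the threshold the loss persists as the common and individual subspaces approach orthogonality.

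## 1 Introduction

A multiplex network records several types of relationship, or layers, on one set of nodes. Layers are analyzed jointly in the hope that what they share can be estimated better from all of them than from any one. Each layer also has structure of its own, however, and part of its information must be spent on telling the two apart.

MacDonald, Levina and Zhu (2022) formalized this setting in the MultiNeSS model, where layer $k$ has expectation $F+G_k$ for a common low-rank matrix $F$ and an individual low-rank matrix $G_k$. They showed that a convex estimator of $F$ has the same error rate as an oracle that knows every $G_k$. Their result requires eigenvalues of order $n^\tau$ with $\tau>1/2$, nearly orthogonal subspaces, and $m=o(n^{\tau-1/2})$ layers. Kagan et al. (2025) extended this analysis to grouped layers. Tian, Sun and He (2024) allowed general edge distributions and non-orthogonal subspaces. For eigenvalues of order $n$, they estimated the common positions with squared error of order $1/m+1/n$, up to logarithms.

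Related work studies shared subspaces. For the multiview model of Lock et al. (2013), Yang and Ma (2025) found that a spectral method has an error floor as the number of views grows, and Song, Yang and Ma (2026) obtained minimax rates for two views with detectable signals. Agterberg (2026) and Xie and Huang (2026) treat layers that share their whole subspace. In panel regression, Zhu (2019) and Armstrong, Weidner and Zeleneev (2022) showed that a low-rank nuisance at the noise level obstructs standard inference. To our knowledge, the cost of not knowing the $G_k$ has not been determined beyond its order, and even the order was unknown for $G_k$ at the noise level.

Here we determine this cost, including the constant. With one common dimension, layer $k$ is worth $K_k$ oracle layers for estimating the direction of that dimension, and $K_k^2$ oracle layers for estimating its strength, where $K_k\in(0,1)$ is explicit. With several common dimensions, $K_k$ is a matrix.

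As a motivating example, consider trade networks for many commodities. Suppose that economic size drives trade in all of them, and that the specialist producers of each commodity also tend to be large. Then the effect of size can be overstated, a danger that MacDonald et al. raise in motivating their model. It remains even if the size of every country is known. Their refitting step, which estimates eigenvalues with the eigenvectors held fixed, addresses a problem of this kind. We show that the overstatement can be removed even when the individual structure produces no outlying eigenvalue, and we find the smallest possible error.

## 2 The weight of a layer

### 2.1 Model

We observe symmetric $n\times n$ matrices
$$A_k=F+G_k+sW_k\quad(k=1,\dots,m),\qquad s=\sigma n^{1/2}.\tag{1}$$
The $W_k$ are independent. Their entries on and above the diagonal are independent centered Gaussians, with variance $1/n$ off the diagonal and $2/n$ on it. Edges thus have variance $\sigma^2$, which we take as known. The number $s$ is the size that a rank-one signal must exceed to produce an outlying eigenvalue (Féral and Péché, 2007).

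Call a matrix with orthonormal columns a *frame*. Write $F=V\Gamma V^\top$, where $V$ is an $n\times d$ frame and the symmetric matrix $\Gamma$ holds the strengths of the common dimensions. Each $G_k$ is symmetric of rank $r$, with eigenvalues of either sign, and its column space meets that of $V$ only at zero. Any such matrix can be written as
$$G=(VB^\top+Z)\,C\,(VB^\top+Z)^\top,\tag{2}$$
where $Z$ is an $n\times r$ frame orthogonal to $V$, $B$ is $r\times d$, and $C$ is symmetric and invertible.

We call $\theta=(B,C)$ a *shape* of $G$ relative to $V$. It is unique up to the choice of basis in $Z$. The singular values of $B$ are the cotangents of the principal angles between the common and individual subspaces.

A shape is *regular* if $[B,CB,\dots,C^{r-1}B]$ has rank $r$. Equivalently, no eigenvector of $G$ with nonzero eigenvalue is exactly orthogonal to $V$. Regular shapes form an open set of full measure.

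### 2.2 Layer weights

For a regular shape, consider the following equation for a symmetric $r\times r$ matrix $M$:
$$M=QL,\qquad Q=C(BB^\top+M)C,\qquad L=(s^2I+Q)^{-1}.\tag{3}$$
Using its positive definite solution, define the *weight* of the layer as
$$K=(I_d+B^\top M^{-1}B)^{-1}.\tag{4}$$
For comparison, $K_\infty=(I_d+B^\top B)^{-1}$ is the Gram matrix of $V$ after the column space of $G$ has been projected out. We write $\oint$ for the average over the unit circle $|z|=1$. The next result is proved in Appendix A.1.

**Proposition 1.** For a regular shape and $s>0$, equation (3) has exactly one positive definite solution. Moreover:

(a) $0\prec K\preceq K_\infty$ and $K\ne K_\infty$, while $K\to K_\infty$ as $s\to0$.

(b) $\log\det K=\log\det C^2-\oint\log\det\{(sI-zC)(sI-\bar zC)+CBB^\top C\}$.

(c) If $c_1,\dots,c_r$ are the eigenvalues of $C$, then $\det K\le\prod_i\min(1,c_i^2/s^2)$, with equality in the limit as $B\to0$ through regular shapes.

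**Example 1.** Let $d=r=1$, let $x=\|G\|/s$, and let $\phi$ be the angle between the common and individual directions. Then $K$ is the smaller root of
$$K^2-(1+x^2\sin^2\phi)K+x^2\sin^4\phi=0 .$$
For $\cos\phi=0.6$, the theorems below give the following numbers of layers needed to match one oracle layer.

| $x$ | $1/2$ | $1$ | $2$ | $\infty$ |
|---|---|---|---|---|
| direction, $1/K$ | 10.4 | 3.3 | 1.8 | 1.6 |
| strength, $1/K^2$ | 108 | 10.6 | 3.4 | 2.4 |

Equation (3) is familiar in other roles. It is a Riccati equation of Kalman filtering (Anderson and Moore, 1979). It is also the state evolution fixed point of approximate message passing with a Gaussian prior (Lesieur, Krzakala and Zdeborová, 2017; Montanari and Venkataramanan, 2021), where $M$ measures how much of $Z$ can be recovered. Our contribution is to show that (4) gives the exact information about the common structure.

## 3 Fitting the common structure

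### 3.1 Unbiased estimating equations

Fix a working frame $V'$ and put $\Pi'=I-V'V'^\top$. For a symmetric matrix $Y$ and an $n\times r$ *instrument* $S$, define
$$D(Y)=c_0\det(S^\top YS),\qquad R(Y)=D(Y)\,YV'-c_0\,YS\operatorname{adj}(S^\top YS)\,S^\top YV',\tag{5}$$
where $c_0$ is a normalizing constant. The $(i,j)$ entry of $R$ is $c_0\det([e_i,S]^\top Y[V'e_j,S])$, a determinant of order $r+1$. Hence
$$R(Y)=0\quad\text{whenever }\operatorname{rank}Y\le r,\text{ for every }S\text{ and }V'.\tag{6}$$
The individual structure is eliminated without being estimated, as in the quasi-differencing of Holtz-Eakin, Newey and Rosen (1988).

Noise is handled by the classical correction for polynomials of a normal mean (Stefanski, 1989). For data $Y=P+s'W$ and a polynomial $f$, set
$$f^\circ(Y)=\mathbb E\{f(Y+\mathrm i s'W')\mid Y\},$$
where $W'$ is an independent copy of $W$. This *Wick ordering* of $f$ is again a real polynomial, and $\mathbb Ef^\circ(Y)=f(P)$.

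### 3.2 Choosing the instrument

Given a regular working shape $\vartheta=(B,C)$, compute $M$ and $L$ from (3). Put $T=CL$ and $c_0=1/\det(MCM)$. For a tuning integer $J$, take $S=S_J(Y)$, where
$$S_0=\sum_{j=1}^r(\Pi'Y)^jV'B^\top C^j\Big(\sum_{i=1}^rC^iBB^\top C^i\Big)^{-1}M,\qquad S_t=\Pi'Y(V'B^\top+S_{t-1})T.\tag{7}$$
Then $D$ and $R$ are polynomials in $Y$. The recursion is a linear message passing iteration, and Wick ordering takes the place of the Onsager correction; compare Montanari and Wein (2022).

Adding $V'\Phi V'^\top$ to $Y$ changes neither $S$ nor $YS$. So for symmetric $\Phi$,
$$D(Y+V'\Phi V'^\top)=D(Y),\qquad R(Y+V'\Phi V'^\top)=R(Y)+D(Y)V'\Phi.\tag{8}$$

### 3.3 Pooling the layers

We first split the data by Gaussian cloning (Nemirovski, 2000). Take positive fractions $p_i$ summing to one, and fresh independent copies $W'_{k,i}$ of $W_k$. The matrices
$$A_k+s\Big(p_i^{-1/2}W'_{k,i}-\sum_jp_j^{1/2}W'_{k,j}\Big)$$
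are independent over $i$ and follow (1) with noise level $sp_i^{-1/2}$. Wick ordering on a copy uses the noise level of that copy, while (3) always uses $s$.

Let $\Theta$ be a compact set of regular shapes. An *update* takes a frame $V'$ and two unused copies of the data, and has three steps.

1. On the first copy of layer $k$, compute the Wick orderings of $V'^\top Y(\Pi'Y)^jV'$ for $j=1,\dots,2r+1$. Choose $\hat\theta_k\in\Theta$ so that the matrices $B^\top C^{j+1}B$ match these in least squares. Let $\hat K_k$ be the weight of $\hat\theta_k$.
2. On the second copy of layer $k$, compute $D_k=D^\circ$ and $R_k=R^\circ$ with working shape $\hat\theta_k$.
3. Solve the linear equations
$$\sum_k\hat K_k(V'^\top R_k-D_k\hat\Gamma)\hat K_k=0,\qquad\sum_k(\Pi'R_k-D_k\hat w)\hat K_k=0,\tag{9}$$
and return $\hat F=V'\hat\Gamma V'^\top+\hat wV'^\top+V'\hat w^\top$.

As a safeguard, if some $D_k<1/2$, we instead take $\hat w=0$ and $\hat\Gamma=V'^\top\bar AV'$, where $\bar A$ is the average layer of the second copy.

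If $V$ is known, we perform one update with $V'=V$. Otherwise we start from the $d$ leading eigenvectors of the average layer of one copy. We then perform $\lceil a\rceil$ updates, with $a$ as in Section 4, each starting from the $d$ leading eigenvectors of the previous estimate. In both cases the last copy used receives a fraction $p$ close to one, and the others share $1-p$ equally.

## 4 Theoretical guarantees

### 4.1 Notation

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and measure distances between shapes in the Frobenius norm. Eigenvalues $\gamma_1,\gamma_2,\dots$ are ordered by decreasing absolute value. All limits are as $n\to\infty$. Since (1) can be rescaled, we choose units in which the $G_k$ are of order one.

### 4.2 Main results

**Assumption 1.** The ranks $d,r$ are fixed. The set $\Theta$ is a fixed compact set of regular shapes, invariant under changes of basis in $V$ and $Z$. For a constant $a\ge1$, we have $1\le m\le n^a$ and $n^{-a}\le s\le a$.

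Eigenvalues of order $\sigma n^\tau$ correspond to $s\asymp n^{1/2-\tau}$, so every $\tau\ge1/2$ is covered. Since $a$ is arbitrary, the individual eigenvalues may lie below the threshold $s$ by any fixed factor.

Our risks are local. Fix shapes $\theta_1,\dots,\theta_m\in\Theta$, which may depend on $n$, with weights $K_1,\dots,K_m$. Fix also a radius $\varepsilon\to0$ with $\varepsilon\ge n^{-1/4}$. Let $\mathcal P(V)$ consist of all $(F,G_1,\dots,G_m)$ such that $F=V\Gamma V^\top$ and each $G_k$ has a shape relative to $V$ within $\varepsilon$ of $\theta_k$. Define an operator on symmetric $d\times d$ matrices by
$$\mathcal K\Phi=\sum_{k=1}^mK_k\Phi K_k .$$

**Theorem 1.** Suppose Assumption 1 holds and $V$ is known. Then
$$\inf_{\hat\Gamma}\sup_{\mathcal P(V)}\mathbb E\|\hat\Gamma-\Gamma\|_F^2=\{1+o(1)\}\,2\sigma^2\operatorname{tr}\mathcal K^{-1}.$$
For each $\kappa>0$, there are $J$ and $p$, depending only on $\kappa,\Theta,a$, for which the estimator of Section 3 attains this value within a factor $1+\kappa+o(1)$.

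When $V$ is unknown, the individual subspaces must differ across layers. Let $\mathcal P$ consist of the members of $\bigcup_V\mathcal P(V)$ that satisfy
$$|\gamma_d(F)|\ge2\max_k\|G_k\|,\qquad\Big\|\frac1m\sum_kZ_kZ_k^\top\Big\|\le\nu,\tag{10}$$
where $Z_k$ is the frame of $G_k$ in (2).

**Assumption 2.** $\nu\min(m,n)\to\infty$, $\nu\le\varepsilon^2$, and $\nu^a\le s^2/m$.

Independent uniformly distributed frames $Z_k$ satisfy the second condition in (10) with probability tending to one. For suitable $\nu,\varepsilon$ and $a$, Assumption 2 permits any polynomially bounded $m\to\infty$ when $s\asymp1$. For smaller $s$ it permits $m$ equal to any positive power of $n$.

**Theorem 2.** Suppose Assumptions 1 and 2 hold. Then
$$\inf_{\hat F}\sup_{\mathcal P}\mathbb E\|\hat F-F\|_F^2=\{1+o(1)\}\,2n\sigma^2\operatorname{tr}\Big(\sum_{k=1}^mK_k\Big)^{-1}.$$
The estimator of Section 3 attains this value in the same sense as in Theorem 1.

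The upper bounds are proved in Appendix A.3 and the lower bounds in Appendix A.4. The estimator does not use the $\theta_k$, so one procedure attains the bound at all configurations in $\Theta$.

**Remark 1.** An oracle that knows the $G_k$ observes $F$ with edge variance $\sigma^2/m$, which corresponds to $K_k=I$. For $d=1$ the two risks are $2\sigma^2/\sum_kK_k^2$ and $2n\sigma^2/\sum_kK_k$, and Proposition 1(b) gives $K_k$ in closed form.

**Remark 2.** Treating $G_k$ as an ordinary nuisance parameter of rank $r$ gives the Cramér–Rao information $\operatorname{tr}(K_\infty\Phi K_\infty\Phi)/(2\sigma^2)$ for a change $\Phi$ in $\Gamma$. By Proposition 1(a), this bound is attained when $s\to0$, the regime of earlier work. It is not attainable when $s\asymp1$, even above the spectral threshold. This is an instance of the incidental parameter phenomenon of Neyman and Scott (1948).

**Remark 3.** If the $G_k$ were known to be orthogonal to $V$, averaging the $V^\top A_kV$ would match the oracle. Near-orthogonality is different. Let $d=1$, and take $n\to\infty$ and then $B\to0$. By Proposition 1(c), an individual eigenvalue above the threshold costs nothing, while each eigenvalue $c_i$ below it multiplies the layer's information about $\Gamma$ by $(c_i/s)^4$.

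**Remark 4.** Weak individual structure cannot be ignored. Suppose $\|G_k\|\le s/3$ and $m\to\infty$, and tune the soft-thresholding updates of MacDonald et al. as in their Theorem 1. The individual threshold is then $3s$. Since $\max_k\|W_k\|\to2$, with probability tending to one the updates have a fixed point with all $\hat G_k=0$. At this point
$$V^\top\hat FV=\Gamma+m^{-1}\sum_kB_k^\top C_kB_k+o_P(1).$$
If all $C_k\succ0$, the error is of order $\sigma n^{1/2}$, compared with $\sigma m^{-1/2}$ in Theorem 1.

## 5 Discussion

A single matrix describes what a layer contributes to the common structure. It enters linearly for the common directions and quadratically for their strengths, so weak individual structure harms the strengths most.

The assumptions here are not weaker than earlier ones in every respect. We require Gaussian edges, observed self-loops, and known variance and ranks. The estimator establishes attainability, and we have not studied its finite-sample performance. The results are not uniform as a shape approaches an irregular one, such as exact orthogonality, and shapes that degenerate with $n$ remain to be understood. Finally, we have shown that the bound of Theorem 1 is attained only when $V$ is known.

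## Appendix A. Technical proofs

Let $\Theta'$ be a compact set of regular shapes that contains a neighborhood of $\Theta$ and is invariant under changes of basis. For large $n$ it contains all true shapes. Constants, written $c$ or implied by $\lesssim$, may depend on $\Theta'$, $a$, the tuning constants and the order of a moment, but not on $n,m,s$ or $k$.

We write $\|X\|_{L^q}=(\mathbb E\|X\|_F^q)^{1/q}$, and $*$ for the conjugate transpose. An event has *overwhelming probability* if it fails with probability $O(n^{-b})$ for every $b$.

### A.1 Proof of Proposition 1

With $T=CL$, define
$$\hat Z(z)=(ZM+szVB^\top T)(I-szT)^{-1},\qquad\eta(z)=V-\hat Z(z)M^{-1}B.\tag{11}$$
Identity (12) below is a form of the whiteness of Kalman innovations. It is the reason that our upper and lower bounds agree.

**Lemma 1.** Uniformly over $\theta\in\Theta'$ and $0<s\le a$, the following hold. Equation (3) has a unique positive definite solution, with $cI\preceq M\prec I$. The matrices $M,L,K$ are bounded and Lipschitz in $\theta$, and $K\succeq cI$. For some $\beta<1$, $\|(sT)^j\|\lesssim\beta^j$. If $[V,Z]$ is a frame, then
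$$\eta(z)^*\eta(z)=K^{-1}\quad\text{for all }|z|=1.\tag{12}$$

*Proof.* On positive semidefinite matrices, the map
$$M\mapsto I-s^2\{s^2I+C(BB^\top+M)C\}^{-1}$$
is increasing in $M$, decreasing in $s$, and bounded by $I$. Its iterates from zero therefore increase to a solution of (3). By induction, the kernel of the $j$th iterate is $\{x:B^\top C^ix=0,\ 1\le i\le j\}$. The $r$th iterate is thus positive definite. Taking $s=a$ and using compactness gives $M\succeq cI$. Hence $Q\succeq cI$, $L$ is bounded, and $K\succeq cI$.

Any positive definite solution satisfies $M=LQ(Q+s^2I)L=M^2+s^2LQL$, that is,
$$M-s^2T^\top MT=M^2+s^2T^\top BB^\top T.\tag{13}$$
Therefore $\|M^{1/2}sTM^{-1/2}\|^2\le1-\lambda_{\min}(M)$, which gives geometric decay of $(sT)^j$.

If $M,M'$ are positive definite solutions for shapes $\theta,\theta'$, then
$$M-M'=s^2L(Q-Q')L'=(sT)^\top(M-M')(sT')+O(\|\theta-\theta'\|).$$
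Iterating this identity proves uniqueness and then the Lipschitz property.

For (12), put $\Omega=szT(I-szT)^{-1}$, so that $(I-szT)^{-1}=I+\Omega$. Then $V^\top\hat Z=B^\top\Omega$, and by (13),
$$\hat Z^*\hat Z=(I+\Omega)^*(M-s^2T^\top MT)(I+\Omega)=M+M\Omega+\Omega^*M.$$
On expanding $\eta^*\eta$, the terms containing $\Omega$ cancel and $I+B^\top M^{-1}B$ remains. ∎

*Proof of Proposition 1.* Existence, uniqueness and (a) follow from Lemma 1, since $B\ne0$ and $I-M=s^2L$.

For (b), Sylvester's determinant identity gives
$$\det K^{-1}=\frac{\det(M+BB^\top)}{\det M}=\frac{\det L^{-1}}{\det C^2}.$$
Since $M+s^2L=I$, for $|z|=1$ we have
$$(I-szT)L^{-1}(I-szT)^*=(sI-zC)(sI-\bar zC)+CBB^\top C.$$
The polynomial $\det(I-szT)$ has no zero in the closed unit disk, so $\oint\log|\det(I-szT)|=0$. This proves (b).

Deleting $CBB^\top C$ decreases the integrand in (b), and Jensen's formula gives $\oint\log|s-zc_i|^2=\log\max(s^2,c_i^2)$. This proves the inequality in (c). The limit follows by dominated convergence. ∎

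### A.2 Wick polynomials

We use three standard facts (Janson, 1997).

**(W1)** The expected product of two Wick-ordered monomials is the sum, over all bijections between their factors, of the products of covariances. In particular, different degrees are orthogonal. If $f$ is homogeneous of degree $j$, with symmetric coefficient tensor $\mathbf f$ in standard Gaussian coordinates, then $\mathbb E(f^\circ)^2=j!\|\mathbf f\|^2$. Symmetrization does not increase norms, so $\|(fg)^\circ\|_{L^2}\lesssim\|f^\circ\|_{L^2}\|g^\circ\|_{L^2}$ for homogeneous $f,g$ of bounded degree.

**(W2)** A Gaussian polynomial $X$ of bounded degree, with values in a Euclidean space, satisfies $\|X\|_{L^q}\lesssim\|X\|_{L^2}$. The constant does not depend on any dimension.

**(W3)** For smooth compactly supported $\varphi$, with symmetric gradient $\nabla\varphi$,
$$\mathbb E\{\varphi(W)(W_{ij}f)^\circ\}=(2/n)\,\mathbb E\{(\nabla\varphi)_{ij}f^\circ\}.$$

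Let $W^{(j)}=(W^j)^\circ$. For a matrix polynomial $f(z)=\sum_jf_jz^j$ with $n$ rows, put $f[W]=\sum_jW^{(j)}f_j$.

**Lemma 2.** Let $f$ have bounded degree, deterministic real coefficients, and $f_0=0$.

(a) In the semidefinite order, $\mathbb E\,f[W]^\top f[W]$ lies between the two matrices $\{1\pm O(1/n)\}\oint f^*f$.

(b) If the $f_j$ are symmetric and of bounded rank, then $\mathbb E(\operatorname{tr}f[W])^2=\{2/n+O(n^{-2})\}\oint\|f\|_F^2$.

(c) For fixed $j\ge1$, $\mathbb E(\operatorname{tr}W^{(j)})^2\lesssim1$.

*Proof.* Expand the entries of $W^j$ as sums over paths. Apply (W1) with $\mathbb EW_{xy}W_{uv}=(\delta_{xu}\delta_{yv}+\delta_{xv}\delta_{yu})/n$. Each oriented matching of the edges of two paths pairs up their four endpoints. It contributes $n^{-j}$, times a factor $n$ for each class of interior indices that remains free.

A free class contains an interior index from each path, so there are at most $j-1$ such classes. Equality forces endpoints to be matched directly with endpoints and every class to have size two. The paths must then be matched in the same or in reverse order. Thus
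$$\mathbb EW^{(j)}_{xy}W^{(j)}_{uv}=\{n^{-1}+O(n^{-2})\}(\delta_{xu}\delta_{yv}+\delta_{xv}\delta_{yu})+O(n^{-2})\delta_{xy}\delta_{uv},$$
with coefficients that do not depend on the indices. All three claims follow from this formula, orthogonality of different degrees, and Parseval's identity. ∎

### A.3 Proofs of the upper bounds in Theorems 1 and 2

Lemma 3 expands the estimating function of one layer, and Lemma 4 controls the estimated shapes. We then sum over layers.

In both lemmas, $G$ has shape $\theta\in\Theta'$ and frame $Z$ relative to $V$. The data are $Y=P+s'W$, where $s'=sp^{-1/2}$ for a fixed $p\in(0,1)$ and $P=G+\Delta$. The matrix $\Delta$ is symmetric, its columns lie in the span of $V$ and $V'$, and $\|V'-V\|+\|\Delta\|\le\delta\le1$.

**Lemma 3.** Build $D,R$ from $V'$ and a working shape $\vartheta\in\Theta'$, and put $\rho=\delta+\|\vartheta-\theta\|+n^{-1/2}$. There is a matrix polynomial $\psi$, of bounded degree and with bounded coefficients, such that for symmetric $\Phi$ with $\|\Phi\|_F\le1$:

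(a) $|D(P)-1|\lesssim\rho$ and $\|D^\circ(Y)-D(P)\|_{L^2}\lesssim sn^{-1/2}$;

(b) $\|R^\circ(Y)-R(P)-s'(z\psi)[W]\|_{L^2}\lesssim s\rho$;

(c) $\big\|\langle\Phi,V'^\top\{R^\circ(Y)-R(P)\}\rangle-s'\operatorname{tr}(z\psi\Phi\psi^\top)[W]\big\|_{L^2}\lesssim s\rho n^{-1/2}$;

(d) $\|R(P)-D(P)\Delta V'\|_F\lesssim\|\Delta Z\|_F+\delta^2$.

Given $\kappa>0$, one can choose $J$ and $p\in(1-\kappa,1)$, uniformly in $\theta$ and $s$, so that $\|\psi^*\psi-K^{-1}\|\le\kappa$ on the unit circle.

*Proof.* Let $E$ be a frame for the span of $V,V',Z$. Call the entries of $E^\top(s'W)^jE$, for $j\ge1$, *loops*. Substitute $Y=P+s'W$ in (5) and (7) and multiply out. Every scalar becomes a polynomial in loops. Every matrix with $n$ rows becomes $\sum_j(s'W)^jE\alpha_j$, where the $\alpha_j$ are polynomials in loops. The number of terms is bounded, and their coefficients are bounded and Lipschitz in $(\vartheta,V',P)$.

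By Lemma 2 and (W1), a Wick-ordered term with $\ell$ loops has $L^2$ norm $O\{(sn^{-1/2})^\ell\}$. A leading factor $(s'W)^jE$ with $j\ge1$ contributes a further factor $O(s)$. This proves the second claim in (a). It also shows that replacing $(\vartheta,V',P)$ by $(\theta,V,G)$ changes the quantities in (a)–(c) by at most the stated errors. We make this replacement.

Delete all terms containing a loop, and write $z^j$ for $(p^{-1/2}W)^j$. This turns $S_t$ into a polynomial $S_t(z)$. With $\Pi=I-VV^\top$, we have
$$(\Pi G)^jV=ZC^jB\quad(j\ge1),\qquad\Pi G(VB^\top+ZM)T=ZQL=ZM.$$
It follows that $S_t(0)=ZM$ for all $t$, so $D(G)=1$. It also follows that
$$S_t(z)=ZM+sz\{VB^\top+S_{t-1}(z)\}T.$$
The function $\hat Z$ is the fixed point of this recursion, so $S_J-\hat Z=(S_0-\hat Z)(szT)^J$. Hence $\eta_J(z)=V-S_J(z)M^{-1}B$ tends to $\eta$ uniformly on the circle. Set $\psi(z)=\eta_J(p^{-1/2}z)$. The last claim of the lemma follows from (12), by choosing first $J$ and then $p$.

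Let $N=V-SM^{-1}B$. The adjugate identity gives
$$R=D\,YN-c_0YS\operatorname{adj}(S^\top YS)S^\top YN,\qquad S^\top R=0,\qquad V^\top R=N^\top R.$$
At $W=0$ we have $N=V-ZB$, so $(VB^\top+Z)^\top N=0$. Therefore every term of $GN$, $S^\top YN$ and $D-1$ contains a loop, and every term of $N^\top GN$ contains two.

Consequently $R=s'\sum_jW^{j+1}\psi_j$ up to terms with a loop, and $V^\top R=s'\sum_{i,j}\psi_i^\top W^{i+j+1}\psi_j$ up to terms with two loops. Wick ordering gives (b) and (c).

For (d), return to the original arguments and hold $S=S_J(P)$ fixed. At $(V',P)=(V,G)$, the columns of the instrument lie in the span of $Z$, for every $\vartheta$. Thus $S=Z\alpha+O(\delta)$ with $\alpha$ bounded, and $\|\Delta S\|_F\lesssim\|\Delta Z\|_F+\delta^2$.

With this fixed $S$, the expression for $R$ in (5) vanishes at $G$, by (6). In that expression every occurrence of $Y$ is adjacent to $S$, except for the factor $YV'$ in the first term. Replacing $G$ by $G+\Delta$ therefore gives $R(P)=D(P)\Delta V'+O(\|\Delta S\|_F)$. ∎

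**Lemma 4.** There is a function $\omega$ with $\omega(0+)=0$ such that the following holds. If $\theta$ is within $\varepsilon$ of $\Theta$, then with overwhelming probability the estimate from step 1 is within $\omega(\delta+\varepsilon)$ of a shape of $G$.

*Proof.* The statistics in step 1 are Wick-ordered polynomials in loops, with means $B^\top C^{j+1}B+O(\delta)$. By (W2), they lie within $n^{-1/4}\le\varepsilon$ of their means with overwhelming probability. The fitted and true matrices $B^\top C^{j+1}B$ then differ by $O(\delta+\varepsilon)$.

By compactness, it suffices to show that these matrices determine a regular shape up to the basis in $Z$. They are the blocks of the Gram matrix of $[CB,\dots,C^{r+1}B]$. If $(B',C')$ has the same Gram matrix, then $C'^iB'=OC^iB$ for $1\le i\le r+1$ and some orthogonal $O$. Since $[CB,\dots,C^rB]$ has rank $r$, we obtain $C'O=OC$, and then $B'=OB$. ∎

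*One update.* Condition on the input frame $V'$, and put
$$\Gamma'=V'^\top FV',\qquad\Delta=F-V'\Gamma'V'^\top,\qquad w=\Delta V'=\Pi'FV'.$$
In Theorem 1, $\Delta=0$ and we take $\delta=0$.

In Theorem 2, (10) gives $|\gamma_d(F)|\ge c$. We rotate the basis of $V$ to be closest to $V'$. This conjugates all the $K_k$ by one orthogonal matrix, so the claimed risk is unchanged. Then $\|V'-V\|+\|\Delta\|_F\le\delta$, where $\delta$ is a constant multiple of $\|\Pi'F\|_F$. Since $F=FF^+F$, with $F^+$ the pseudoinverse, we also have $\|\Pi'F\Pi'\|_F\lesssim\delta^2$.

Let $Y_k$ be the relevant copy of $A_k$ minus $V'\Gamma'V'^\top$, so that its mean is $G_k+\Delta$. This subtraction does not affect step 1. By (8),
$$\xi_k:=R_k-D_kFV'=R^\circ(Y_k)-D^\circ(Y_k)\Delta V'.$$
With $\hat{\mathcal K}\Phi=\sum_kD_k\hat K_k\Phi\hat K_k$, equations (9) become
$$\hat\Gamma-\Gamma'=\hat{\mathcal K}^{-1}\sum_k\hat K_kV'^\top\xi_k\hat K_k,\qquad\hat w-w=\Big(\sum_k\Pi'\xi_k\hat K_k\Big)\Big(\sum_kD_k\hat K_k\Big)^{-1}.\tag{14}$$
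Moreover,
$$\|\hat F-F\|_F^2=\|\hat\Gamma-\Gamma'\|_F^2+2\|\hat w-w\|_F^2+\|\Pi'F\Pi'\|_F^2.\tag{15}$$
Given the estimated shapes, the $\xi_k$ are independent.

By Lemmas 3(a) and 4, (W2) and a union bound, there is a constant $\delta_*>0$ with the following property. For $\delta\le\delta_*$, all $D_k\ge1/2$ with overwhelming probability. If $\delta=o(1)$, then with overwhelming probability, uniformly in $k$,
$$\rho=o(1),\qquad D_k=1+o(1),\qquad\hat K_k=K_k+o(1).\tag{16}$$

Whenever (14) is used, its inverses have norm $O(1/m)$. The expansion in loops therefore gives $\|\hat F-F\|_{L^q}\lesssim(1+\delta)^{q_0}$ for all $\delta$ and a fixed $q_0\ge2$. The same bound holds when the safeguard is used. Since $\sigma^2/m$ is at least a fixed power of $1/n$, the exceptional events above contribute negligibly to the risk.

*Upper bound in Theorem 1.* Here $\mathbb E\xi_k=R(G_k)=0$ exactly, whatever the estimated shapes. Choose $J,p$ as in Lemma 3. For real symmetric $\Phi$,
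$$\|\psi\Phi\psi^\top\|_F^2=\operatorname{tr}(\Phi\,\overline{\psi^*\psi}\,\Phi\,\psi^*\psi).$$
Hence Lemmas 2(b) and 3(c), together with (16), give for $\|\Phi\|_F=1$
$$\operatorname{var}\langle\Phi,\hat K_kV^\top\xi_k\hat K_k\rangle=2\sigma^2\{\operatorname{tr}(K_k\Phi K_k\Phi)+O(\kappa)+o(1)\}.$$
The constant in $O(\kappa)$ does not depend on $J$ or $p$.

Since $\mathcal K\succeq cmI$, the first sum in (14) has covariance at most $2\sigma^2\{1+O(\kappa)+o(1)\}\mathcal K$. Also $\hat{\mathcal K}=\mathcal K+o(m)$ by (16). The risk is therefore at most $\{1+O(\kappa)+o(1)\}\,2\sigma^2\operatorname{tr}\mathcal K^{-1}$, and $\kappa$ is arbitrary. ∎

*Upper bound in Theorem 2.* We first treat the initial frame. Put $\bar\Gamma=m^{-1}\sum_kV^\top G_kV$ and $F_*=V(\Gamma+\bar\Gamma)V^\top$. By (10) and the Cauchy–Schwarz inequality,
$$\Big\|m^{-1}\sum_kZ_k\alpha_k\Big\|\le\nu^{1/2}\max_k\|\alpha_k\|$$
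for any matrices $\alpha_k$. The average layer thus equals $F_*+\mathcal E$, where $\|\mathcal E\|$ is $O(\nu^{1/2}+sm^{-1/2})=O(\nu^{1/2})$ in every $L^q$.

The Eckart–Young theorem gives $\|\Pi'F_*\|\le2\|\mathcal E\|$, and (10) gives $\|(\Gamma+\bar\Gamma)^{-1}\Gamma\|\le2$. So the initial $\delta$ is $O(\nu^{1/2})$ in every $L^q$.

For an update with $\delta\le\delta_*$, Lemma 3(d) and (10) yield
$$m^{-1}\sum_k\|\mathbb E\xi_k\|_F\lesssim\nu^{1/2}\delta+\delta^2.\tag{17}$$
Lemma 3(a) and (b) yield $\|\xi_k-\mathbb E\xi_k\|_{L^2}\lesssim s$. We combine these bounds using independence and (W2), and use the crude bound when $\delta>\delta_*$. Conditionally on $V'$, this gives
$$\|\hat F-F\|_{L^q}\lesssim sm^{-1/2}+\nu^{1/2}\delta+\delta^2+\delta^{q_0}.$$
By the Eckart–Young theorem, the next frame satisfies $\|\Pi'F\|_F\le2\|\hat F-F\|_F$. Inductively, after $t$ updates $\delta$ is $O(sm^{-1/2}+\nu^{(t+1)/2})$ in every $L^q$.

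By Assumption 2, both the input error $\delta$ and the output error of the last update are therefore $O(sm^{-1/2})$ in every $L^q$. The event $\delta>\nu^{1/4}$ has probability $o(1)$, so it contributes $o(s^2/m)$ to the risk by Cauchy–Schwarz. Outside this event, (16) applies.

The means (17) and the last term of (15) contribute $o(s^2/m)$. The centered part of $\hat\Gamma$ contributes $O\{s^2/(nm)\}$, by Lemma 3(c). Finally, Lemmas 2(a) and 3(a),(b) give
$$\mathbb E(\xi_k-\mathbb E\xi_k)^\top(\xi_k-\mathbb E\xi_k)=s^2\{K_k^{-1}+O(\kappa)+o(1)\}.$$
Substituting in (14), we obtain
$$\mathbb E\|\hat w-w\|_F^2\le\{1+O(\kappa)+o(1)\}\,s^2\operatorname{tr}\Big(\sum_kK_k\Big)^{-1}.$$
Now use (15) and $s^2=n\sigma^2$. ∎

### A.4 Proofs of the lower bounds in Theorems 1 and 2

We integrate out the individual positions under a rotation-invariant prior, a device used for panel models by Chamberlain and Moreira (2009). The score of the resulting mixture is the conditional expectation, given the data, of the score with the positions known. Lemma 5 shows that inside this conditional expectation, $Z$ may be replaced by an approximation to $\hat Z$. Identity (12) then bounds the Fisher information.

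In this subsection $Z$ denotes an $n\times r$ matrix of independent $N(0,1/n)$ entries, independent of $W$. One layer is
$$A=F+\Lambda C'\Lambda^\top+sW,\qquad\Lambda=\mu+Z,$$
with $F,\mu,C'$ deterministic. Put $u(z)=sZ-z\Lambda C'$.

**Lemma 5.** Let $j\ge1$ and $y=x+Z\alpha$, where $x\in\mathbb R^{n\times r}$ and $\alpha\in\mathbb R^{r\times r}$ are deterministic. Then
$$\mathbb E\{\langle y,(z^ju)[W]\rangle\mid A\}=(s/n)\operatorname{tr}(\alpha)\,\mathbb E(\operatorname{tr}W^{(j)}\mid A).$$
The right side vanishes if $\alpha=0$, and in general has $L^2$ norm $O(\|\alpha\|/n)$.

*Proof.* Let $\varphi=\varphi(A)$ be smooth and compactly supported. By (W3),
$$\mathbb E(\varphi W^{(j+1)}\mid Z)=(2s/n)\,\mathbb E(W^{(j)}\nabla\varphi\mid Z).$$
The gradient of $\varphi(A)$ in $Z$ is $2\nabla\varphi\,\Lambda C'$. Gaussian integration by parts in $Z$ therefore gives
$$\mathbb E\,\varphi\langle W^{(j)}y,sZ\rangle=\frac{2s}n\,\mathbb E\langle y,W^{(j)}\nabla\varphi\,\Lambda C'\rangle+\frac sn\operatorname{tr}(\alpha)\,\mathbb E\,\varphi\operatorname{tr}W^{(j)}.$$
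By the previous display, the first term on the right equals $\mathbb E\,\varphi\langle y,W^{(j+1)}\Lambda C'\rangle$. This proves the identity. The bound follows from Lemma 2(c). ∎

*The replacement.* Let $(B,C)=\theta_k$, with associated matrices $M,L,T,K$, and put $H=M^{-1}BK$. Suppose $\|\mu-VB^\top\|+\|C'-C\|=o(1)$. For a fixed integer $J$, define
$$\tilde Z(z)=Z-s\,u(z)L\sum_{j=0}^{J-1}(szT)^j.$$
When $\mu=VB^\top$, $C'=C$ and $J=\infty$, this equals $\hat Z$ of (11), because $M+s^2L=I$. Also $I-B^\top H=K$, so
$$V-(VB^\top+\hat Z)H=\eta K.$$
The Gram matrix of $[V,Z]$ tends to the identity in every $L^q$. Hence Lemma 1 shows that $\zeta(z)=V-\{\mu+\tilde Z(z)\}H$ satisfies
$$\zeta^*\zeta=K+O(\beta^J)+o(1)\tag{18}$$
in every $L^q$, uniformly on the circle. The constant in $O(\beta^J)$ does not depend on $J$.

*The van Trees inequality.* We use the following form (Gill and Levit, 1995). Let the coordinates of a Euclidean parameter be independent with density $b^{-1}\cos^2\{\pi t/(2b)\}$ on $[-b,b]$. Let $\mathcal I$ be the prior mean of the Fisher information, plus $\pi^2b^{-2}I$. Then every estimator has Bayes quadratic risk at least
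$$\operatorname{tr}\mathcal I^{-1}\ \ge\ (\operatorname{tr}\Sigma)^2/\operatorname{tr}(\Sigma\mathcal I\Sigma)\qquad\text{for every }\Sigma\succ0.\tag{19}$$
The second inequality is Cauchy–Schwarz. Our likelihoods are smooth positive Gaussian mixtures with finite Fisher information, so (19) applies.

Projecting an estimator onto the support of the prior makes its loss bounded without increasing it. Thus (19) also bounds the minimax risk over a class, up to a negligible term, if the prior gives that class overwhelming probability.

*Lower bound in Theorem 1.* Give the coordinates of $\Gamma$, in an orthonormal basis of the symmetric matrices, the prior above with $b=n^{-1/3}$. Take $F=V\Gamma V^\top$. Adding a fixed matrix to $\Gamma$ in $F$ would change nothing. In layer $k$, with $Z$ drawn independently across layers, take
$$\mu=VB^\top-V\Gamma H^\top C^{-1},\qquad C'=C+H\Gamma H^\top.$$
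With overwhelming probability, all the Gram matrices of $[V,Z]$ are within $n^{-1/3}$ of the identity. Each layer then has a shape within $O(n^{-1/3})=o(\varepsilon)$ of $\theta_k$, so the parameter lies in $\mathcal P(V)$.

For a symmetric direction $\Phi$ with $\|\Phi\|_F=1$, put $\dot\mu=-V\Phi H^\top C^{-1}$ and $\dot C=H\Phi H^\top$. The derivative of $\mathbb E(A\mid Z)$ in this direction is
$$\dot P(Z)=V\Phi V^\top+\dot\mu C'\Lambda^\top+\Lambda C'\dot\mu^\top+\Lambda\dot C\Lambda^\top.$$
The score of the layer is $\frac n{2s}\,\mathbb E\big(\operatorname{tr}\{z\dot P(Z)\}[W]\mid A\big)$. We have
$$\dot P(Z)-\dot P(\tilde Z)=(Z-\tilde Z)y^\top+y(Z-\tilde Z)^\top,\qquad y=\dot\mu C'+\{\mu+(Z+\tilde Z)/2\}\dot C.$$
Each coefficient of $y$ has the form $x+Z\alpha$ with $\alpha$ bounded, and $Z-\tilde Z$ is $u$ times a deterministic polynomial. By Lemma 5, replacing $\dot P(Z)$ by $\dot P(\tilde Z)$ changes the conditional expectation by $O(1/n)$ in $L^2$.

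Since $C'=C+o(1)$, we have $\dot P(\tilde Z)=\zeta\Phi\zeta^\top+o(1)$. Apply Jensen's inequality, then Lemma 2(b) conditionally on $Z$, and then (18). The Fisher information of the layer in direction $\Phi$ is at most
$$\frac{n^2}{4s^2}\cdot\frac2n\Big\{\mathbb E\oint\|\zeta\Phi\zeta^\top\|_F^2+o(1)\Big\}=\frac{\operatorname{tr}(K\Phi K\Phi)+O(\beta^J)+o(1)}{2\sigma^2}.$$
This holds uniformly in $k$ and over the support of the prior. The layers are independent given $\Gamma$, and $b^{-2}=o(m/\sigma^2)$. Therefore
$$\mathcal I\preceq\{1+O(\beta^J)+o(1)\}\,\mathcal K/(2\sigma^2).$$
Apply (19), let $n\to\infty$, and then let $J\to\infty$. ∎

*Lower bound in Theorem 2.* Fix $V$, and put $\Pi=I-VV^\top$ and $h=(\nu/m)^{1/4}$. Then $h^2=o(\nu)$ and $mh^2\to\infty$. Let $w$ range over $n\times d$ matrices with $V^\top w=0$. Give its $(n-d)d$ coordinates the prior above with $b=hn^{-1/2}$, so that $\|w\|_F\lesssim h$. For a large constant $\gamma$, take
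$$F=\gamma(V+w/\gamma)(V+w/\gamma)^\top,\qquad\mu=VB^\top-wH^\top C^{-1},\qquad C'=C,$$
where the last two choices are made separately in each layer.

We check that the parameter lies in $\mathcal P$ with overwhelming probability. The column space of $F$ has a frame $V_w=V+O(h)$. Relative to it, each layer has a shape within $O(h+n^{-1/3})=o(\varepsilon)$ of $\theta_k$. The first condition in (10) holds for large $\gamma$.

The frame in (2) is an orthonormalization of $(I-V_wV_w^\top)Z+O(h)$, whose Gram matrix is $I+o(1)$. The usual operator norm bound for an $n\times mr$ Gaussian matrix then bounds the second quantity in (10) by $O(1/m+1/n+h^2)=o(\nu)$.

As an $n\times d$ matrix, the score of layer $k$ for $w$ is
$$\mathcal S_k=(n/s)\,\Pi\,\mathbb E\{W(V+w/\gamma-\Lambda H)\mid A\}=(n/s)\,\Pi\,\mathbb E\big(\{z(\zeta+w/\gamma)\}[W]\mid A\big).$$
The second equality is Lemma 5 with $\alpha=0$. By Jensen's inequality, Lemma 2(a) and (18),
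$$\mathbb E\,\mathcal S_k^\top\mathcal S_k\preceq(n/s)^2\{K_k+O(\beta^J)+o(1)\}.$$

In (19), let $\Sigma$ be right multiplication by $\Sigma_0=(\sum_kK_k)^{-1}$. Then $\operatorname{tr}\Sigma=(n-d)\operatorname{tr}\Sigma_0$, and
$$\operatorname{tr}(\Sigma\mathcal I\Sigma)\le(n/s)^2\{1+O(\beta^J)+o(1)\}\operatorname{tr}\Sigma_0+\pi^2n^2h^{-2}\operatorname{tr}\Sigma_0^2.$$
The last term is negligible because $mh^2\to\infty$. Letting $n\to\infty$ and then $J\to\infty$, the Bayes risk for $w$ is at least $\{1-o(1)\}s^2\operatorname{tr}\Sigma_0$.

Finally, $w=\Pi FV$. Any estimator $\hat F$ can be symmetrized without increasing its loss, and then $\|\hat F-F\|_F^2\ge2\|\Pi\hat FV-w\|_F^2$. The minimax risk for $F$ is therefore at least $\{1-o(1)\}\,2n\sigma^2\operatorname{tr}\Sigma_0$. ∎
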